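# Leader selection in networks within a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic problem in the control of networks is to pin $k$ vertices so that the smallest eigenvalue of the grounded Laplacian is as large as possible. The problem is NP-hard and its objective is not submodular. We give a polynomial-time algorithm that uses at most $k$ vertices and reaches a universal fraction of the optimum on every weighted network. It first selects vertices whose Green's functions are weakly coherent, and then appends columns greedily using the secular equation. The method also shows that $(1+\varepsilon)k$ new edges suffice to reach a fraction of order $\varepsilon^3$ of the best algebraic connectivity obtainable with $k$ new edges.

## 1 Introduction

*Throughout, networks are finite and undirected, input data are rational, and algorithms are deterministic.*

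### 1.1 Background on pinning

A *network* on $V=\{1,\dots,n\}$ consists of conductances $w_{ab}=w_{ba}\ge0$, leaks $\rho_a\ge0$ and masses $m_a>0$. For $f\in\mathbb R^V$, put
$$
\mathcal E(f)=f^tLf=\sum_{a<b}w_{ab}(f_a-f_b)^2+\sum_a\rho_af_a^2,\qquad 
\|f\|^2=f^tMf=\sum_am_af_a^2,
$$
with $L$ symmetric and $M$ diagonal. For a set $S$ of *leaders*, define
$$
\lambda(S)=\inf\{\mathcal E(f)/\|f\|^2:\ f\ne0,\ f|_S=0\}.
$$
With unit masses and no leaks, this is the smallest eigenvalue of the Laplacian after deleting the rows and columns in $S$. It is the rate at which consensus dynamics converge to the value imposed by the leaders [16]. Its finite-gain variant governs criteria for pinning control [17].

Given candidates $\mathcal C\subset V$ and a budget $1\le k<n$, the *leader selection problem* asks for a set attaining
$$
\Lambda=\max\{\lambda(S):S\subset\mathcal C,\ |S|\le k\}.
$$

### 1.2 Previous approaches to leader selection

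Bounds on $\lambda(S)$ in terms of degrees and spectra are given in [13, 16]. Exact algorithms exist for paths and rings [15]. Wang, Zhou, Li and Zhang [19] proved that the general problem is NP-hard and that $\lambda$ is not submodular, and they proposed fast heuristics. Clark, Hou, Bushnell and Poovendran [5] use a submodular surrogate, whose guarantee allows the number of leaders to grow by an instance-dependent logarithmic factor. In graph signal sampling, a Gershgorin lower bound is optimised instead [2]. Fornace and Lindsey [6] analyse greedy selection for a different objective, the trace of the inverse.

To our knowledge, it has remained open whether an efficient algorithm can respect the budget and lose only a universal factor.

A related problem, studied by Ghosh and Boyd [7], is to add $k$ edges so as to maximise the algebraic connectivity $\lambda_2$. It is NP-hard even when every missing edge is allowed [14]. For arbitrary lists of allowed edges, Kolla, Makarychev, Saberi and Teng [11] obtain a value of order $\lambda_{\rm opt}^2/\Delta$ with $O(k)$ reweighted edges, where $\Delta$ is a degree bound; see also [12]. This is a constant fraction of the optimum only when $\lambda_{\rm opt}$ is comparable to $\Delta$.

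### 1.3 Capacity and coherence

Fix a scale $\tau>0$. Put $Q=L+\tau M$, $q(f,g)=f^tQg$ and $q(f)=q(f,f)$. For $S\subset V$ and $i\notin S$, we use two potentials:

- $H_S$ equals $1$ on $S$ and satisfies $QH_S=0$ elsewhere.
- $h_{i,S}$ equals $0$ on $S$ and $1$ at $i$, and satisfies $Qh_{i,S}=0$ elsewhere.

Both take values in $[0,1]$ (Appendix A). The *capacity* of $i$ is $\kappa_S(i)=q(h_{i,S})$. If $R_S$ is the inverse of the restriction of $Q$ to $V\setminus S$, padded with zeros, then
$$
q(h_{i,S},f)=\kappa_S(i)f_i\quad\text{whenever } f|_S=0,
\qquad R_Se_i=h_{i,S}/\kappa_S(i). \tag{1}
$$
We omit $S$ when it is empty.

The columns $X_i=\sqrt{\kappa(i)}\,Q^{-1/2}e_i$ have unit Euclidean norm, and $\langle X_i,X_j\rangle^2=h_i(j)h_j(i)$. The *coherence* of a family of such columns is the largest absolute inner product between two of them. Small potentials therefore mean small coherence.

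### 1.4 Contribution of the paper

We answer the question above affirmatively. Our algorithm has parallels in the work of Chrétien and Ho [4] on feature selection, which points to pinning control as a related problem. They follow the smallest eigenvalue through the secular equation as a column is appended, and greedily select weakly correlated columns.

Pinning a vertex amounts to appending a column of infinite length. We show that this length can be reduced to the square root of the capacity, which gives a useful convex relaxation. Greedy rounding of this relaxation needs a surplus of leaders. We create that surplus by first pinning a weakly coherent family, each member of which can be charged to a different optimal leader.

The rounding step is a weighted form of the lower barrier argument of Batson, Spielman and Srivastava [3]; see also [11, 18]. Charging to disjoint regions is familiar from the $k$-centre problem [9]. The facts about energies in Appendix A are classical [10]. The new steps are the capacity relaxation and the selection rule that makes it possible to round within the budget.

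## 2 Main results

**Theorem 1.** *There is a polynomial-time algorithm which, given a network, $\mathcal C$ and $k$, returns $S\subset\mathcal C$ with*
$$
|S|\le k,\qquad \lambda(S)\ge\Lambda/1972 .
$$

Some constant loss is necessary, as the vertex cover reduction of [19] shows. In an unweighted cubic graph, a proper subset $S$ has $\lambda(S)=3$ if it is a vertex cover, and $\lambda(S)\le2$ otherwise. Vertex cover is NP-hard on cubic graphs [1]. Hence no polynomial-time algorithm guarantees $\lambda(S)>2\Lambda/3$ unless P = NP.

Proposition 2 and Corollary 3 convert a diagonal matrix into a list of columns. Lemma 4 replaces leaders by finite gains. Lemma 5 describes the weakly coherent family, and Proposition 6 shows that pinning it leaves enough budget. Theorem 1 is proved in Section 3.

### 2.1 Appending one column

Fix a nonzero matrix $Z=\operatorname{diag}(z)\succeq0$. For $N\succ0$, write $\Phi(N)=\operatorname{tr}(ZN^{-1})$.

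**Proposition 2.** *Let $N\succ0$ and let $\gamma,\delta>0$ satisfy $\delta(\Phi(N)+\operatorname{tr}Z/\gamma)\le1$. Then $\hat N=N-\delta Z\succ0$, and some $i$ with $z_i>0$ satisfies*
$$
\Phi(\hat N+\gamma e_ie_i^t)\le\Phi(N).
$$

*Proof.* Let $\alpha_j\ge0$ be the eigenvalues of $ZN^{-1}$. Since $\delta\sum\alpha_j<1$, we have $\hat N\succ0$. The eigenvalues of $Z\hat N^{-1}$ are $\beta_j=\alpha_j/(1-\delta\alpha_j)$, so $\beta_j=\alpha_j+\delta\alpha_j\beta_j$. With $A=\sum\alpha_j\beta_j$, it follows that $\Phi(\hat N)-\Phi(N)=\delta A$.

The secular identity reads
$$
\det(\hat N+\gamma e_ie_i^t-xZ)=\det(\hat N-xZ)\,\bigl(1+\gamma e_i^t(\hat N-xZ)^{-1}e_i\bigr).
$$
Its logarithmic derivative at $x=0$ gives
$$
\Phi(\hat N)-\Phi(\hat N+\gamma e_ie_i^t)=\frac{(\hat N^{-1}Z\hat N^{-1})_{ii}}{1/\gamma+(\hat N^{-1})_{ii}}.
$$
Sum the numerators and the denominators separately, with weights $z_i$. For some $i$ with $z_i>0$, the quotient is then at least $\sum\beta_j^2/(\operatorname{tr}Z/\gamma+\sum\beta_j)$. This is at least $\delta A$, because
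$$
\delta A\Bigl(\frac{\operatorname{tr}Z}{\gamma}+\sum\alpha_j+\delta A\Bigr)
\le A+\delta^2A^2\le A+\delta\sum\alpha_j\beta_j^2=\sum\beta_j^2 .
$$
The second inequality uses $A^2\le(\sum\alpha_j)(\sum\alpha_j\beta_j^2)$ and $\delta\sum\alpha_j\le1$. ∎

### 2.2 Successive perturbations

**Corollary 3.** *Let $N\succ0$, $\gamma>0$ and $\phi\ge\Phi(N)+\operatorname{tr}Z/\gamma$. Starting from $N_0=N$, set*
$$
N_t=N_{t-1}-Z/\phi+\gamma e_{j_t}e_{j_t}^t ,
$$
*where $j_t$ minimises $\Phi(N_t)$ over the support of $z$. Then, for every integer $r\ge0$,*
$$
N+\gamma\sum_{t=1}^re_{j_t}e_{j_t}^t\succeq\frac{r+1}{\phi}\,Z .
$$

*Proof.* Apply Proposition 2 inductively with $\delta=1/\phi$. It gives $N_t\succ0$ and $\Phi(N_t)\le\Phi(N)$ for all $t$. Its first assertion then gives $N_r-Z/\phi\succ0$. ∎

Indices may be repeated in this procedure.

### 2.3 Replacing leaders by finite gains

**Lemma 4.** *Let $S,J\subset V$ be disjoint, let $f\in\mathbb R^V$, and put $\Gamma=\sum_{j\in J}\kappa_S(j)f_j^2$. There are vectors $y$ and $g\ge0$ with*
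$$
y|_J=0,\quad |y|\le|f|,\quad |f-y|\le g,\quad 
\sqrt{\mathcal E(y)}\le\sqrt{\mathcal E(f)}+\sqrt{\mathcal E(g)},\quad q(g)\le\Gamma. \tag{2}
$$
*If moreover $O\subset V$ satisfies $\tau\le\eta\lambda(O)$ and $f$ vanishes on $O\setminus J$, then*
$$
\sqrt\tau\,\|f\|\le\sqrt{\eta\,\mathcal E(f)}+\sqrt{(1+\eta)\Gamma}. \tag{3}
$$

*Proof.* Let $g=\max_{j\in J}|f_j|h_{j,S}$ pointwise, with $g=0$ if $J$ is empty. By (A2), $q(g)\le\Gamma$. Also $g\ge|f|$ on $J$.

Set $y=\operatorname{sign}(f)(|f|-g)_+$. The first three assertions in (2) follow at once. Soft thresholding is $1$-Lipschitz in each argument, so $|y_a-y_b|\le|f_a-f_b|+|g_a-g_b|$. Together with $|y|\le|f|$ and Minkowski's inequality, this gives the energy bound.

Under the additional assumptions, $y$ vanishes on $O$, so $\tau\|y\|^2\le\eta\,\mathcal E(y)$. Therefore
$$
\sqrt\tau\|f\|\le\sqrt\tau\|y\|+\sqrt\tau\|g\|
\le\sqrt{\eta\,\mathcal E(f)}+\sqrt{\eta\,\mathcal E(g)}+\sqrt\tau\|g\|.
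$$
By Cauchy–Schwarz, the last two terms sum to at most $\sqrt{(1+\eta)q(g)}$. ∎

### 2.4 A weakly coherent family of leaders

Call $i\notin S$ *trapped relative to $S$* if
$$
\mathcal E(h_{i,S})\le\tfrac14\kappa_S(i).
$$
Equivalently, pinning $i$ lowers $\tau\operatorname{tr}(MR_S)$ by at least $3/4$. This decrease is a nuclear score in the sense of [6].

In this subsection, $O$ is an optimal set and $\tau\le\Lambda/16$. We consider any sequence $i_1,\dots,i_s$ in which each $i_t$ is trapped relative to $S_{t-1}=\{i_1,\dots,i_{t-1}\}$. Write
$$
h^{(t)}=h_{i_t,S_{t-1}},\qquad K_t=\{a\in V:h^{(t)}(a)>4/7\}.
$$

**Lemma 5.** *For every $t$, we have $H_{S_{t-1}}(i_t)\le1/4$. The sets $K_t$ are pairwise disjoint, and each meets $O$. In particular, $s\le k$.*

By (A4), the first assertion implies that $X_{i_1},\dots,X_{i_s}$ have coherence at most $1/2$.

*Proof.* Abbreviate $S=S_{t-1}$, $i=i_t$, $h=h^{(t)}$, $\kappa=\kappa_S(i)$ and $u=\mathbf 1-H_S$. The function $u$ vanishes on $S$. Off $S$, it satisfies $Qu=Q\mathbf 1\ge\tau m$. By (1),
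$$
\kappa u_i=q(h,u)\ge\tau\sum_am_ah(a)\ge\tau\|h\|^2=\kappa-\mathcal E(h)\ge\tfrac34\kappa .
$$
This proves the first assertion.

The function $u-u_ih$ vanishes on $S\cup\{i\}$, and $Q(u-u_ih)\ge0$ elsewhere. The maximum principle gives $u\ge\frac34h$. For $t'<t$, (A4) gives $h^{(t')}\le H_S=\mathbf 1-u$. Hence
$$
h^{(t')}+\tfrac34h^{(t)}\le1 ,
$$
so $K_{t'}$ and $K_t$ are disjoint.

Finally, suppose that $K_t$ misses $O$. Then $g=(h-4/7)_+$ vanishes on $O\cup S$. By (A1), $\mathcal E(g)\le\kappa/4$, and therefore $\tau\|g\|^2\le\kappa/64$. Using (1) and Cauchy–Schwarz, we get
$$
\tfrac37\kappa=q(h,g)\le\sqrt{\mathcal E(h)\mathcal E(g)}+\tau\|h\|\|g\|\le\tfrac14\kappa+\tfrac18\kappa ,
$$
a contradiction. ∎

**Proposition 6.** *Put $S=S_s$. There is $z\ge0$, supported on $\mathcal C\setminus S$, such that $Z=\operatorname{diag}(z)$ satisfies*
$$
\sum_j\frac{z_j}{\kappa_S(j)}\le k-s,\qquad 4L+Z\succeq\tfrac89\tau M\quad\text{on }V\setminus S .
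$$

*Proof.* Let $H=H_S$ and $J=\{j\in O:H(j)<1/2\}$. Then $J\subset\mathcal C\setminus S$. By (A4), $H>4/7$ on each $K_t$, so Lemma 5 gives $|J|\le k-s$. Set $z_j=\kappa_S(j)$ on $J$ and $z_j=0$ elsewhere.

Let $f$ vanish on $S$. We first modify it so that it also vanishes on $O\setminus J$. Put
$$
u=\mathbf 1-H,\qquad v=(\mathbf 1-2H)_+ ,
$$
so that $0\le v\le u$. Since $u>0$ off $S$, we may write $f=u\varphi$ with $\varphi|_S=0$. Then $\tilde f=v\varphi$ vanishes on $O\setminus J$, and $|\tilde f|\le|f|$.

Off $S$ we have $Lu=\rho+\tau mH\ge0$. The off-diagonal entries of $L$ are nonpositive, so at every vertex where $v>0$,
$$
Lv\le L(\mathbf 1-2H)=\rho+2\tau mH\le2Lu .
$$
Thus $v\,Lv\le2u\,Lu$ off $S$. Applying (A3) to $u\varphi$ and to $v\varphi$ gives
$$
\mathcal E(\tilde f)\le2\mathcal E(f).
$$
Since $u-v\le H$, we also have $u^2-v^2\le2uH$. Using (A3) again,
$$
\tau\|f\|^2-\tau\|\tilde f\|^2\le2\sum_au_a(Lu)_a\varphi_a^2\le2\mathcal E(f).
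$$

Now apply (3) to $\tilde f$ with $\eta=1/16$. By Cauchy–Schwarz, $\tau\|\tilde f\|^2\le\frac98(\mathcal E(\tilde f)+f^tZf)$. Altogether,
$$
\tau\|f\|^2\le\tfrac98\bigl(2\mathcal E(f)+f^tZf\bigr)+2\mathcal E(f)\le\tfrac98\bigl(4\mathcal E(f)+f^tZf\bigr).\qquad∎
$$

## 3 A greedy algorithm for leader selection

The algorithm pins trapped vertices until none remain. It then solves a convex program and rounds the solution one column at a time.

> **Algorithm 1: leader selection at scale $\tau$**
>
> 1. Set $S=\emptyset$. While some $i\in\mathcal C\setminus S$ is trapped relative to $S$, add it to $S$.
> 2. If $|S|>k$, report failure. Otherwise set $r=k-|S|$ and restrict all matrices to $V\setminus S$.
> 3. Over all $z\ge0$ supported on $\mathcal C\setminus S$ with $\sum_jz_j/\kappa_S(j)\le r$, maximise $\lambda_{\min}(M^{-1/2}(4L+Z)M^{-1/2})$ to additive accuracy $\tau/72$. Report failure unless
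> $$4L+Z\succeq\tfrac78\tau M. \tag{4}$$
> 4. If $Z=0$, return $S$. Otherwise perform $r$ steps of Corollary 3 with
> $$N=\tfrac{15}2L+Z,\qquad\gamma=2\operatorname{tr}Z,\qquad\phi=\tfrac{13}{14}(r+1).$$
> 5. Return $S\cup\{j_1,\dots,j_r\}$.

*Proof of Theorem 1.* If $\tau\le\Lambda/16$, the algorithm does not fail. This follows from Lemma 5 and Proposition 6, since $\frac89-\frac1{72}=\frac78$.

We claim that, at any scale, a returned set $T$ satisfies
$$
\lambda(T)\ge\tau/116. \tag{5}
$$
If $Z=0$, this follows from (4). Assume $Z\ne0$, and work on $V\setminus S$, where $R=R_S=Q^{-1}$.

The spectrum of $Q^{-1/2}LQ^{-1/2}$ lies in $[0,1]$, and $(1+3x)^{-1}\le1-\frac34x$ on that interval. Hence
$$
(4L+\tau M)^{-1}=(Q+3L)^{-1}\preceq R-\tfrac34RLR .
$$
No $j\in\mathcal C\setminus S$ is trapped, so (1) gives
$$
R_{jj}=\frac1{\kappa_S(j)},\qquad (RLR)_{jj}=\frac{\mathcal E(h_{j,S})}{\kappa_S(j)^2}>\frac1{4\kappa_S(j)} .
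$$
By (4), $N\succeq\frac78(4L+\tau M)\succ0$. Consequently,
$$
\Phi(N)\le\frac87\cdot\frac{13}{16}\sum_j\frac{z_j}{\kappa_S(j)}\le\frac{13}{14}\,r .
$$
The factor $13/14<1$ is the surplus created by Step 1.

Since $\operatorname{tr}Z/\gamma=1/2$, Corollary 3 applies. For $f$ vanishing on $T$, it gives
$$
\tfrac{15}2\mathcal E(f)+f^tZf\ge\tfrac{14}{13}f^tZf,
\qquad\text{so}\qquad f^tZf\le\tfrac{195}2\mathcal E(f).
$$
Substituting in (4) yields $\frac{203}2\mathcal E(f)\ge\frac78\tau\|f\|^2$, which is (5).

It remains to choose $\tau$. If $\Lambda>0$, it is a root of a nonzero integer polynomial whose coefficients have polynomial bit length. Thus $|\log\Lambda|$ is bounded by a fixed polynomial in the input size. We can therefore list polynomially many powers of $17/16$, one of which lies in $[\Lambda/17,\Lambda/16]$.

Run Algorithm 1 at each of these scales, and keep the output at the largest successful one. By (5), its value is at least $\Lambda/(17\cdot116)=\Lambda/1972$. If every run fails, then $\Lambda=0$ and any feasible set is optimal.

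Step 3 maximises a Lipschitz concave function over a rational simplex, which the ellipsoid method does in polynomial time [8]. The other steps use polynomially many operations on rational matrices of polynomial bit length. ∎

## 4 Applications

### 4.1 Finite gains and obtuse columns

Given gains $\gamma_i>0$ for $i\in\mathcal C$, put
$$
\lambda_\gamma(S)=\min_{f\ne0}\frac{\mathcal E(f)+\sum_{i\in S}\gamma_if_i^2}{\|f\|^2}.
$$
This is the type of quantity that appears in [2, 17].

**Corollary 7.** *Both of the following can be done in polynomial time.*

1. *Maximise $\lambda_\gamma(S)$ over $S\subset\mathcal C$ with $|S|\le k$, within a factor $2000$.*
2. *Given a matrix $Y$ whose distinct columns have nonpositive inner products, select a prescribed number of columns so as to maximise the smallest singular value, within a factor $45$.*

*Proof.* For the first part, let $B=\max_a(L_{aa}+\gamma_a)/m_a$, with $\gamma_a=0$ off $\mathcal C$. Then $\lambda_\gamma(S)\le B$ for all $S$. Attach to each $i\in\mathcal C$ a leaf $i'$ with conductance $\gamma_i$ and mass $m_{i'}=\min(m_i/200,\gamma_i/(2B))$. Make these leaves the candidates.

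Let $S'$ be the set of leaves attached to $S$. Extending a vector by $f_{i'}=f_i$ at the other leaves shows that $\lambda(S')\le\lambda_\gamma(S)$. At each such leaf, every vector satisfies
$$
m_{i'}f_{i'}^2\le m_if_i^2/100+\gamma_i(f_i-f_{i'})^2/B .
$$
Summing gives $\lambda(S')\ge\lambda_\gamma(S)/1.01$. Now apply Theorem 1.

For the second part, let $G=Y^tY$. There is a positive rational vector $u$ with $Gu\ge0$. On each nonsingular irreducible block, take the inverse of the block applied to $\mathbf 1$. On each singular block, take a Perron vector in the kernel. With $U=\operatorname{diag}(u)$, the matrices $L=UGU$ and $M=U^2$ define a network. In it, $\lambda(S)$ is the smallest eigenvalue of the Gram matrix of the columns outside $S$. Apply Theorem 1 and enlarge $S$ to the required size, which cannot decrease $\lambda(S)$. ∎

### 4.2 A nearly optimal rate with more leaders

The loss in the eigenvalue can be made arbitrarily small if the budget grows by a factor independent of the network.

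**Theorem 8.** *For $0<\varepsilon<1/3$, one can find $T\subset\mathcal C$ with $|T|\le7k/\varepsilon^2$ and $\lambda(T)\ge(1-3\varepsilon)\Lambda$, in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $0<\tau\le\Lambda$. Apply (3) with $S=\emptyset$, $J=O$ optimal and $\eta=1$. Cauchy–Schwarz gives
$$
\tau\|f\|^2\le(1+\varepsilon)\Bigl(\mathcal E(f)+\frac2\varepsilon\sum_{j\in O}\kappa(j)f_j^2\Bigr).
$$
Since $1/(1+\varepsilon)>1-\varepsilon$, convex optimisation finds $z\ge0$, supported on $\mathcal C$, with
$$
\sum_jz_j/\kappa(j)\le2k/\varepsilon,\qquad N:=L+Z\succeq(1-\varepsilon)\tau M .
$$
For any such $z$ we have $N\succeq Q/3$, so $\Phi(N)\le6k/\varepsilon$.

If $Z=0$, take $T=\emptyset$. Otherwise, let $T$ consist of the indices from Corollary 3 with $\gamma=\operatorname{tr}Z$, $\phi=7k/\varepsilon$ and $r=\lfloor7k/\varepsilon^2\rfloor$. On $V\setminus T$ we obtain $Z\preceq\varepsilon N$, and hence $L\succeq(1-\varepsilon)^2\tau M$.

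Search over powers of $1-\varepsilon$ as in Section 3. The largest successful $\tau$ is at least $(1-\varepsilon)\Lambda$. ∎

### 4.3 Adding edges

**Theorem 9.** *There is a universal constant $c>0$ with the following property. Let $G$ be a simple unweighted graph on $n\ge2$ vertices. Let $\Lambda_2$ be the largest algebraic connectivity of a simple graph obtained by adding at most $k\ge1$ edges to $G$. For $0<\varepsilon\le1$, one can add at most $(1+\varepsilon)k$ edges in polynomial time and obtain a simple unweighted graph with*
$$
\lambda_2\ge c\,\varepsilon^3\Lambda_2 .
$$

The proof is in Appendix B. The ratio depends neither on the degrees nor on the optimum. Unlike the result of [11], the theorem requires every missing edge to be allowed.

## 5 Conclusion and perspectives

Leader selection can be approximated within a universal factor without exceeding the budget. Unless P = NP, this is best possible up to the value of the factor. Two questions remain open.

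- **The best constant.** It lies between $3/2$ and $1972$. Our parameters were chosen to keep the proof short, and we make no claim about practical performance.
- **Adding exactly $k$ edges.** Theorem 9 exceeds the budget by a factor $1+\varepsilon$. Step 1 of Algorithm 1 can identify one endpoint of a needed edge, but the other endpoints must also be placed without creating a bottleneck. We have not solved this placement problem.

## Appendix A. Energies and the maximum principle

If $\psi:\mathbb R\to\mathbb R$ is $1$-Lipschitz and $\psi(0)=0$, then termwise comparison gives
$$
\mathcal E(\psi\circ f)\le\mathcal E(f). \tag{A1}
$$
Since $(\max_jx_j-\max_jy_j)^2\le\sum_j(x_j-y_j)^2$, termwise comparison also gives
$$
q\bigl(\max_jf^{(j)}\bigr)\le\sum_jq(f^{(j)}). \tag{A2}
$$
Substituting $2\varphi_a\varphi_b=\varphi_a^2+\varphi_b^2-(\varphi_a-\varphi_b)^2$ in $(u\varphi)^tL(u\varphi)$ yields the ground state identity
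$$
\mathcal E(u\varphi)=\sum_{a<b}w_{ab}u_au_b(\varphi_a-\varphi_b)^2+\sum_au_a(Lu)_a\varphi_a^2 . \tag{A3}
$$

**Maximum principle.** *If $f\ge0$ on $T$ and $Qf\ge0$ off $T$, then $f\ge0$.* Indeed, $Qf$ is strictly negative at a negative minimum of $f$.

Applied to each potential and to $\mathbf 1$ minus that potential, this shows that both potentials take values in $[0,1]$. Wherever $H_S(a)=1$, we have $(QH_S)_a\ge\tau m_a>0$. Hence $H_S<1$ off $S$, and $QH_S\ge0$ everywhere. The maximum principle with $T=S'\cup\{i\}$ now gives
$$
h_{i,S'}\le H_S\qquad\text{whenever }S'\cup\{i\}\subset S. \tag{A4}
$$

## Appendix B. Proof of Theorem 9

Let $L$ be the Laplacian of $G$, let $M=I$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. We may assume $\Lambda_2>0$, in which case $n^{-2}\le\Lambda_2\le n$. By trying powers of two and keeping the best result, we may assume $\Lambda_2/2\le\tau\le\Lambda_2$.

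**Step 1: the relaxation.** Let $d_j$ be the degree of $j$ in an optimal set of new edges. Then $\sum d_j\le2k$ and $L+2\operatorname{diag}(d)\succeq\tau\Pi$.

Put $z_j=\min(d_j,\kappa(j))$ and $J=\{j:d_j>\kappa(j)\}$. Given $f$, take $y$ and $g$ from (2) with $S=\emptyset$. Then
$$
\begin{aligned}
\tau\|\Pi f\|^2&\le2\tau\|\Pi y\|^2+2\tau\|g\|^2\\
&\le2\mathcal E(y)+4\sum_{j\notin J}d_jf_j^2+2\tau\|g\|^2
\le4\bigl(\mathcal E(f)+f^tZf\bigr).
\end{aligned}
$$
This $z$ has at most $2k$ nonzero entries. Convex optimisation therefore finds some $z\ge0$ with
$$
\operatorname{tr}Z\le2k,\qquad\operatorname{tr}(ZQ^{-1})=\sum_j\frac{z_j}{\kappa(j)}\le2k,\qquad L+Z\succeq\frac\tau5\Pi. \tag{6}
$$
If $Z=0$, no edge is needed. Assume $Z\ne0$.

**Step 2: integer gains.** Set $\gamma=24/\varepsilon$ and $N=\gamma L+Z$. By (6), and because $Z\ne0$, we have $N\succ0$.

Let the columns of $W$ be a basis of the span of the eigenvectors of $L$ with eigenvalues at least $\tau$. Adding $k$ edges is a perturbation of rank at most $k$. By interlacing, this span has codimension at most $k+1$. Hence
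$$
N^{-1}=W(W^tNW)^{-1}W^t+\sum_\ell x_\ell x_\ell^t ,
$$
with at most $k+1$ vectors $x_\ell$, each satisfying $x_\ell^tZx_\ell\le x_\ell^tNx_\ell=1$.

We also have $W^tNW\succeq\frac\gamma2W^tQW$ and $W(W^tQW)^{-1}W^t\preceq Q^{-1}$. By (6),
$$
\Phi(N)+\frac{\operatorname{tr}Z}\gamma\le k+1+\frac{4k}\gamma+\frac{2k}\gamma=k+1+\frac{\varepsilon k}4=:\phi .
$$
Take $r=k+1+\lfloor\varepsilon k/2\rfloor$. Then $r\le5k/2$ and $(r+1)/\phi\ge1+\varepsilon/9$.

Let $p_i$ count how often Corollary 3 selects $i$ in $r$ steps, and put $P=\operatorname{diag}(p)$. The corollary gives $Z\preceq216\varepsilon^{-2}(L+P)$. With (6), we obtain
$$
\tau\Pi\preceq1085\,\varepsilon^{-2}(L+P). \tag{7}
$$

Next we cap the gains at $\bar p_i=\min(p_i,n)$. Write $f=f'+f''$, where $f''$ is the part of $f$ on $\{i:p_i>n\}$. Since $L\preceq nI$ and $\tau\le n$, both $\mathcal E(f'')$ and $\tau\|f''\|^2$ are at most $\sum\bar p_if_i^2$. Applying (7) to $f'$ and using the triangle inequality gives
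$$
\tau\|\Pi f\|^2\le C_1\varepsilon^{-2}\Bigl(\mathcal E(f)+\sum_i\bar p_if_i^2\Bigr) \tag{8}
$$
for a universal constant $C_1$.

**Step 3: realising the gains by edges.** Put $b_i=\lfloor\varepsilon\bar p_i/15\rfloor\le n$ and $b=\sum b_i\le\varepsilon k/6$. Run cyclically through $V$, giving each $i$ in turn the next $b_i$ vertices as *partners*. The partners of a vertex are distinct, and each vertex serves as a partner at most $\nu=\max(1,\lceil b/n\rceil)\le n$ times.

Let $U$ consist of all partners and all $i$ with $p_i>0$. If $\nu\ge2$, then $U=V$. Choose $\nu$ vertices of $U$ as *hubs*. Join each vertex to its partners, and join each vertex of $U$ to all hubs. Omit loops and edges already present.

If $\nu=1$, the hub needs at most $r+b-1$ edges. If $\nu\ge2$, the hubs need at most $\nu n\le2b$ edges. The total number of new edges is therefore at most
$$
r-1+3b\le(1+\varepsilon)k .
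$$

Let $\mathcal E'\ge\mathcal E$ be the energy of the resulting graph. Given $f$, subtract a constant so that its mean over the hubs is zero. This changes neither $\Pi f$ nor the energies. Each edge occurs at most twice in each double sum below, so
$$
\nu\sum_{j\in U}f_j^2\le\sum_{j\in U}\ \sum_{a\text{ hub}}(f_j-f_a)^2\le2\mathcal E'(f),
$$
$$
\sum_ib_if_i^2\le2\sum_i\ \sum_{j\text{ partner of }i}(f_i-f_j)^2+2\nu\sum_{j\in U}f_j^2\le8\mathcal E'(f).
$$
We have $\bar p_i\le15(b_i+1)/\varepsilon$ on $U$ and $\bar p_i=0$ elsewhere. Hence $\sum\bar p_if_i^2\le150\,\varepsilon^{-1}\mathcal E'(f)$, and (8) gives
$$
\tau\|\Pi f\|^2\le151\,C_1\varepsilon^{-3}\mathcal E'(f).
$$
Since $\tau\ge\Lambda_2/2$, the theorem follows. ∎
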